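# A DUAL SPLITTING METHOD OF POLYNOMIAL COMPLEXITY FOR EQUILIBRIUM SYSTEMS WITH TWO PSEUDOMONOTONE PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a primal-dual system of equilibrium problems whose primal bifunction and dual mapping are both only pseudomonotone. For compact convex sets and Lipschitz data, we find an $\varepsilon$-solution by solving a number of auxiliary problems that is polynomial in $1/\varepsilon$ and in a bound on the data, and independent of the dimensions. Each auxiliary problem is a convex program or an equilibrium problem for one part alone, restricted to a ball. Polynomially many evaluations suffice if each part is a mapping that is monotone, strongly pseudomonotone, or pseudomonotone and bounded away from zero on a set containing a ball. Polylogarithmic dependence on $1/\varepsilon$ is impossible: with two primal and two dual variables, deterministic methods need $\Omega(1/\varepsilon)$ evaluations, and the problem is PPAD-hard when $\varepsilon$ is given in binary. We apply the results to Cassel-Wald and network models.

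*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C60, 91B50.

*Key words and phrases.* Equilibrium problems, primal-dual systems, pseudomonotonicity, splitting, complexity.

## 1. Introduction

Let $X\subseteq R^n$ and $Y\subseteq R^m_+$ be nonempty convex sets. Let $\Phi:X\times X\to R$ be an equilibrium bifunction, that is, $\Phi(x,x)=0$ on $X$. Let $H:X\to R^m$ have convex components, and let $G:Y\to R^m$. We call $(x,y)\in X\times Y$ an *$\varepsilon$-solution* if

$$\Phi(x,x')+\langle y,H(x')-H(x)\rangle\ge-\varepsilon\quad\forall x'\in X,\tag{1}$$

$$\langle G(y)-H(x),y'-y\rangle\ge-\varepsilon\quad\forall y'\in Y.\tag{2}$$

For $\varepsilon=0$ this is the system of Konnov [1]. It describes equilibria under constraints whose right-hand sides respond to their own shadow prices. Konnov solved it by applying the splitting method of [2, 3, 4] to the dual variables, assuming that $\Phi$ is strongly monotone and $G$ is monotone.

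These assumptions are stronger than the underlying economic theory suggests. Wald's condition on prices [5] is a form of the weak axiom of revealed preference, and it corresponds to pseudomonotonicity; see [6]. The same condition is natural for the supply of factors. Pseudomonotonicity survives multiplication by any positive function, but it can be destroyed by adding a constant vector, and hence by the Lagrangian terms in (1), (2). We shall see that, when both $\Phi$ and $G$ are pseudomonotone, the solution set can be homeomorphic to any nonempty compact subset of the plane.

The methods known to us require some property of the system as a whole. Polyak's treatment of the Walras-Wald model [7] uses strong monotonicity. The complexity bounds of Dang and Lan [8] rest on a solution of the Minty inequality, and the polynomial-time method of Anagnostides, Farina, Sandholm and Zhang [9] rests on such a solution or on a weak variant of it. Recent splitting methods for nonmonotone sums assume semimonotonicity [10] or pair monotonicity [11]. Without structure, exponentially many evaluations are necessary [12], even for min-max problems [13]. We know of no earlier polynomial bound for (1), (2) under separate pseudomonotonicity assumptions on its two parts.

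We obtain such a bound for compact sets and Lipschitz data. Theorem 4.1 finds an $\varepsilon$-solution with polynomially many auxiliary problems, none of which involves both $\Phi$ and $G$. Theorem 5.1 converts this into a bound on evaluations when $\Phi$ is generated by a mapping and each mapping is monotone, strongly pseudomonotone, or bounded away from zero on a set containing a ball. Theorem 5.2 shows that the system contains the planar Brouwer problem. Thus the deterministic evaluation complexity of this class lies between two positive powers of $1/\varepsilon$. We make no attempt to match the powers.

The method replaces the implicit step of [1] by equilibrium problems on balls. The radii are adjusted so that *consecutive* iterates behave as they would for a monotone problem. This idea comes from Slutsky compensation, under which the weak axiom yields the law of demand [14, Section 2.F]. The iteration then nearly solves the system with $\Phi$ and $G$ multiplied by two weights that we do not control. The Lagrangian form of the coupling provides a potential, which allows a trajectory to cross the whole range of weights in polynomially many short steps. A bisection among such trajectories brings both weights to one.

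Several further ingredients have precedents. Ball subproblems are used in convex optimization in [15]. Reduction to a few weights goes back to Negishi [16]. Bisection by winding numbers is the standard method for planar fixed points; see [12, 17]. Our refinement of two neighboring trajectories resembles the straddle procedure of [18].

## 2. Equilibrium Problems on Balls

A bifunction $h$ is *pseudomonotone* if $h(z,z')\ge0$ implies $h(z',z)\le0$. Equivalently, $h(z,z')>0$ implies $h(z',z)<0$. A mapping $Q$ is pseudomonotone if the bifunction $\langle Q(z),z'-z\rangle$ is. It is *strongly pseudomonotone* with modulus $\tau>0$ if

$$\langle Q(z),z'-z\rangle\ge0\quad\Longrightarrow\quad\langle Q(z'),z'-z\rangle\ge\tau\|z'-z\|^2.$$

Our standing assumptions involve one number $L\ge1$.

**(A1)** *$X\subseteq R^n$ and $Y\subseteq R^m_+$ are nonempty, convex and compact, and their points have norm at most $L$.*

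**(A2)** *$\Phi$ is an equilibrium bifunction, Lipschitz with constant $L$ in each argument, and $\Phi(x,\cdot)$ is convex.*

**(A3)** *$H$ and $G$ are Lipschitz with constant $L$ and bounded in norm by $L$. The components of $H$ are convex.*

**(A4)** *$\Phi$ and $G$ are pseudomonotone.*

Set $\Gamma(y,y')=\langle G(y),y'-y\rangle$. In this section $(V,h)$ stands for either $(X,\Phi)$ or $(Y,\Gamma)$. The set

$$S=\{z\in V\mid h(z,z')\ge0\quad\forall z'\in V\}$$

is nonempty, convex and compact, and the same holds with $V$ replaced by any nonempty closed convex subset; see [19]. We write $\pi_V,\pi_S$ for the projections and $d_V,d_S$ for the distance functions.

Let $z\in V$. We call $(z,u)$ a *supporting pair of weight* $\lambda\in[0,\infty)$ if

$$\langle u,z'-z\rangle\le\lambda h(z,z')\quad\forall z'\in V.$$

It is a supporting pair of weight $\infty$ if $z\in S$ and $\langle u,z'-z\rangle\le0$ for all $z'\in S$. A pair may have several weights. Multiplying $u$ by a positive number multiplies the weights by that number.

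**Proposition 2.1.** *Let $(z,u)$ and $(z',u')$ be supporting pairs, and let $d=z'-z$.*

*(i) If $(z,u)$ has weight $0$, or if $z'\in S$, then $\langle u,d\rangle\le0$.*

*(ii) If $(z',u')$ has weight $0$, or if $z\in S$, then $\langle u',d\rangle\ge0$.*

*(iii) In every case, $\langle u,d\rangle\le0$ or $\langle u',d\rangle\ge0$.*

*Proof.* If $z'\in S$, then $h(z,z')\le0$ by pseudomonotonicity. Hence (i) follows from the definitions, and (ii) is symmetric to it. For (iii), we may now assume that both weights are finite. If $\langle u,d\rangle>0$, then $h(z,z')>0$. Hence $h(z',z)<0$, and so $\langle u',-d\rangle\le0$. □

For two such pairs, put

$$c=z+u,\quad c'=z'+u',\quad\Delta=c'-c,\quad\theta=\|u'\|^2-\|u\|^2-2\langle u,\Delta\rangle.$$

Since $u'-u=\Delta-d$, expanding the squares gives

$$2\langle u,d\rangle=\|u'-u\|^2-\theta,\qquad2\langle u',d\rangle=\|\Delta\|^2-\|d\|^2-\theta.\tag{3}$$

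Given a center $c$ and a number $s\in[-\infty,+\infty]$, define $J(c,s)$ as follows.

- If $s\le d_V(c)^2$, then $J(c,s)=\pi_V(c)$.
- If $s\ge d_S(c)^2$, then $J(c,s)=\pi_S(c)$.
- Otherwise $J(c,s)$ solves the equilibrium problem for $h$ on $\{z\in V\mid\|z-c\|^2\le s\}$.

If the first two cases overlap, they give the same point. We call the computation of $J(c,s)$ a *ball problem*. It involves only one pseudomonotone bifunction.

**Proposition 2.2.** *The point $z=J(c,s)$ is unique, and $(z,c-z)$ is a supporting pair. It has weight $0$ in the first case and weight $\infty$ in the second. The number $\|c-z\|^2$ is the median of $d_V(c)^2$, $s$ and $d_S(c)^2$. If $c$, $c'$ and all points of $V$ have norm at most $R$, then*

$$\|J(c',s')-J(c,s)\|\le\|c'-c\|+\big(|s'-s|+8R\|c'-c\|\big)^{1/2},\tag{4}$$

*where $|s'-s|=0$ if $s'=s$ is infinite.*

*Proof.* In the first two cases, the assertions about the pair and its norm are properties of projections. In the third case, $z$ minimizes $h(z,\cdot)$ over $V$ subject to the ball constraint, and Slater's condition holds. Hence $z$ minimizes $h(z,\cdot)+\frac{\nu}{2}\|\cdot-c\|^2$ over $V$ for some multiplier $\nu\ge0$.

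If $\nu=0$, then $z\in S$, contrary to $s<d_S(c)^2$. Thus $\nu>0$ and $\|c-z\|^2=s$. Comparing $z$ with $z+t(z'-z)$ and letting $t\downarrow0$ shows that $(z,c-z)$ has weight $1/\nu$.

By (3) and Proposition 2.1(iii), either $\|\Delta-d\|^2\le\theta$ or $\|d\|^2\le\|\Delta\|^2-\theta$. In both cases $\|d\|\le\|\Delta\|+|\theta|^{1/2}$. The median formula gives

$$\big|\|u'\|^2-\|u\|^2\big|\le|s'-s|+4R\|\Delta\|,$$

and $\|u\|\le2R$. This proves (4), and with it uniqueness. □

The next result gives two rules for changing the radius when the center moves. The first controls the change in $u$, and the second controls the change in $z$.

**Proposition 2.3.** *Let $(z,u)$ be a supporting pair and let $t>0$. Set $c'=z+u+\Delta$, $z'=J(c',s')$, $u'=c'-z'$ and $d=z'-z$.*

*(i) Let $s'=\|c'-z\|^2+t$. Then*

$$\langle u,d\rangle\le0,\qquad\|u'-u\|^2\le\|\Delta\|^2+t.$$

*Either $(z',u')$ has weight $\infty$, or $2\langle u,d\rangle-\|u'-u\|^2\le-t$. If $z\in S$, then $s'\ge d_S(c')^2+t$.*

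*(ii) Let $s'=\|c'-z\|^2-\|\Delta\|^2-t$. Then*

$$\langle u',d\rangle\ge0,\qquad\|d\|^2\le\|\Delta\|^2+t.$$

*Either $(z',u')$ has weight $0$, or $2\langle u',d\rangle+\|d\|^2\ge t$. If $(z,u)$ has weight $0$, then $s'\le d_V(c')^2-t$.*

*Proof.* (i) The last assertion is immediate. Since $s'>d_V(c')^2$, we have $\|u'\|^2\le s'$, that is, $\theta\le\|\Delta\|^2+t$.

If $s'\ge d_S(c')^2$, the new pair has weight $\infty$, and Proposition 2.1(i) gives $\langle u,d\rangle\le0$. Otherwise $\theta=\|\Delta\|^2+t$. Then (3) gives $2\langle u,d\rangle-\|u'-u\|^2\le-t$ and $\langle u',d\rangle<0$. So again $\langle u,d\rangle\le0$, now by Proposition 2.1(iii). In both cases,

$$\|u'-u\|^2=\theta+2\langle u,d\rangle\le\|\Delta\|^2+t.$$

(ii) If $\langle u,\hat z-z\rangle\le0$, then

$$\|c'-\hat z\|^2=\|u+(\Delta+z-\hat z)\|^2\ge\|u\|^2+2\langle u,\Delta\rangle=s'+t.$$

This applies to every $\hat z\in S$, and to every $\hat z\in V$ if $(z,u)$ has weight $0$. We obtain the last assertion and the inequality $s'<d_S(c')^2$. Hence $\|u'\|^2\ge s'$, that is, $\theta\ge-t$.

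If $s'\le d_V(c')^2$, the new pair has weight $0$, and so $\langle u',d\rangle\ge0$. Otherwise $\theta=-t$. Then (3) gives $2\langle u',d\rangle+\|d\|^2\ge t$ and $\langle u,d\rangle>0$. So again $\langle u',d\rangle\ge0$. In both cases,

$$\|d\|^2=\|\Delta\|^2-\theta-2\langle u',d\rangle\le\|\Delta\|^2+t.\qquad\square$$

## 3. Compensated Dual Splitting

Fix $\varepsilon\in(0,1]$ and set

$$\mu=\frac{\varepsilon}{17L^3},\qquad\ell=\frac{5L^2}{\mu},\qquad\gamma=\frac{\mu}{\ell^2},\qquad\kappa=\sqrt{1-\gamma\mu}.$$

The method has one more parameter, $\delta\in(0,1)$. Throughout Sections 3 and 4, $C$ denotes a positive quantity bounded by a fixed polynomial in $L$ and $1/\varepsilon$. It may change from line to line, but it never depends on $\delta$, $n$ or $m$. For example, $1/\gamma\le C$ and $1/(1-\kappa)\le C$. We take $\delta$ small enough for finitely many inequalities of the form $C\delta^a\le1$, with absolute exponents $a>0$. Thus $1/\delta$ can be chosen polynomial in $L$ and $1/\varepsilon$.

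We dualize the variable $x$, so that the dual variable is $w=(p,y)\in R^n\times Y$. Set $N(x)=(x,H(x))$ and

$$\hat x(w)=\arg\min_{x\in X}\Big\{\langle w,N(x)\rangle+\frac\mu2\|x\|^2\Big\},\tag{5}$$

$$\Psi(w)=\frac\mu2\|w\|^2-\min_{x\in X}\Big\{\langle w,N(x)\rangle+\frac\mu2\|x\|^2\Big\},\qquad F(w)=\mu w-N(\hat x(w)).$$

The function $\Psi$ is convex, and $F(w)$ is a subgradient of $\Psi$ at $w$. Since $y\ge0$, the objective in (5) is strongly convex with modulus $\mu$. As in [1, Section 2], adding the optimality inequalities at $w$ and $w'$ gives

$$\mu\|\hat x(w)-\hat x(w')\|^2\le-\langle w-w',N(\hat x(w))-N(\hat x(w'))\rangle.$$

The mapping $N$ is Lipschitz with constant $2L$. Hence $F$ is strongly monotone with modulus $\mu$ and Lipschitz with constant $\ell$. It follows that $I-\gamma F$ is a contraction with factor $\kappa$. Since $\gamma\ell\le1/2$, we also have

$$\Psi(w')-\Psi(w)\le\langle F(w'),w'-w\rangle\le\langle F(w),w'-w\rangle+\frac1{2\gamma}\|w'-w\|^2.\tag{6}$$

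A *state* is a point $\zeta=(x,p,y,q)\in X\times R^n\times Y\times R^m$. Its first block is $(x,p)$, and its second block is $(y,q)$. We write $w=(p,y)$ and $v=(x,q)$, and define the *defect* and the *potential* by

$$\Delta(\zeta)=(\Delta_1,\Delta_2)=-\gamma\big(F(w)+v\big),\qquad\Theta(\zeta)=\Psi(w)+\langle p,x\rangle.$$

A state is *proper* if its blocks are supporting pairs for $\Phi$ and $\Gamma$, respectively. The first block is *finished* if it has weight $\infty$. The second block is *finished* if it has weight $0$.

One step of the method sends $\zeta$ to the state $f(\zeta)=(x',p',y',q')$ given by

$$(c_1,c_2)=w-\gamma F(w),$$

$$s_1=\|c_1/\gamma-x\|^2+\delta/\gamma^2,\qquad s_2=\|c_2-y\|^2-\|\Delta_2\|^2-\delta,\tag{7}$$

$$x'=J_X(c_1/\gamma,s_1),\quad p'=c_1-\gamma x',\qquad y'=J_Y(c_2,s_2),\quad q'=(c_2-y')/\gamma.$$

Here $J_X$ and $J_Y$ solve the ball problems for $\Phi$ and $\Gamma$. The state $f(\zeta)$ is always proper.

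We also use variants of this step. We *hold* the first block by setting $s_1=-\infty$, which gives it weight $0$. We hold the second block by setting $s_2=+\infty$, which gives it weight $\infty$. A block that is not held is *free*. A state is *suitable* for a variant if it is proper and each held block already has the indicated weight.

**Lemma 3.1.** *Let $f$ be any variant of the step, let $\zeta$ be suitable for it, and let $\zeta'=f(\zeta)$. Then*

$$\|\Delta(\zeta')\|\le\kappa\big(\|\Delta(\zeta)\|+\sqrt{2\delta}\big),\qquad\|\zeta'-\zeta\|\le C\big(\|\Delta(\zeta)\|+\sqrt\delta\big).\tag{8}$$

*Moreover, $\Theta(\zeta')\le\Theta(\zeta)-\delta/2$ unless every free block of $\zeta'$ is finished.*

*Proof.* Note that $c_1/\gamma=x+p/\gamma+\Delta_1/\gamma$ and $c_2=y+\gamma q+\Delta_2$. If the first block is free, apply Proposition 2.3(i) to $(x,p/\gamma)$ with $t=\delta/\gamma^2$. If the second is free, apply Proposition 2.3(ii) to $(y,\gamma q)$ with $t=\delta$.

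For a held block, Proposition 2.1 gives $\langle u,d\rangle\le0\le\langle u',d\rangle$. Hence $\|u'-u\|^2+\|d\|^2\le\|\Delta\|^2$ in the notation of (3). In all cases we obtain

$$\langle p,x'-x\rangle\le0,\qquad\langle q',y'-y\rangle\ge0,\qquad\|w'-w\|^2\le\|\Delta(\zeta)\|^2+2\delta.$$

Since $w'+\gamma v'=w-\gamma F(w)$, we have

$$\Delta(\zeta')=(I-\gamma F)(w')-(I-\gamma F)(w),\qquad\gamma(v'-v)=\Delta(\zeta)-(w'-w).$$

This proves (8).

Substituting $F(w)=-v'-(w'-w)/\gamma$ into (6) gives

$$\Theta(\zeta')-\Theta(\zeta)\le\Big[\langle p,x'-x\rangle-\frac{\|p'-p\|^2}{2\gamma}\Big]-\Big[\langle q',y'-y\rangle+\frac{\|y'-y\|^2}{2\gamma}\Big].$$

Both contributions are nonpositive. By Proposition 2.3, a free block that is unfinished in $\zeta'$ contributes at most $-\delta/(2\gamma)\le-\delta/2$. □

Let $\Omega$ be the convex compact set of states with $\|p\|,\|q\|\le(2L+1)/\mu$. Every state with $\|\Delta(\zeta)\|\le\gamma$ lies in $\Omega$. The defect is Lipschitz with constant $C$ on the set of all states. On $\Omega$, the potential and the quantities $c_i,s_i$ in (7) are Lipschitz with constant $C$. By (4), every variant of the step satisfies

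$$\|f(\zeta)-f(\tilde\zeta)\|\le C\|\zeta-\tilde\zeta\|^{1/2}\quad\forall\zeta,\tilde\zeta\in\Omega.\tag{9}$$

Set $T=\lceil\delta^{-2}\rceil$. A sequence of states is an *approximate orbit* if $\|\zeta^{k+1}-f(\zeta^k)\|\le\delta^3$ for every $k$.

**Lemma 3.2.** *Let $\{\zeta^k\}$ be an approximate orbit of one variant of the step. Suppose that $\zeta^0$ is within $\delta^3$ of a suitable state $\bar\zeta^0$ with $\|\Delta(\bar\zeta^0)\|\le a$, where $\delta^{1/2}\le a\le\delta^{1/5}$. Set $\bar\zeta^{k+1}=f(\zeta^k)$. Then:*

*(i) the defects of $\zeta^k$ and $\bar\zeta^k$, and the distances $\|\zeta^{k+1}-\zeta^k\|$, are at most $Ca$;*

*(ii) a free block that is finished in $\bar\zeta^k$ is finished in $\bar\zeta^j$ for all $j\ge k$;*

*(iii) every free block of $\bar\zeta^k$ is finished for $k\ge T-2$.*

*Proof.* Every $\bar\zeta^k$ is suitable. As long as $\zeta^k$ and $\bar\zeta^k$ lie in $\Omega$, (9) gives

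$$\|\bar\zeta^{k+1}-f(\bar\zeta^k)\|\le C\delta^{3/2}.\tag{10}$$

By (8), $\|\Delta(\bar\zeta^{k+1})\|\le\kappa\|\Delta(\bar\zeta^k)\|+3\sqrt\delta$. Induction bounds these defects by $a+3\sqrt\delta/(1-\kappa)\le Ca$. In particular, the states $\zeta^k$, $\bar\zeta^k$ and $f(\bar\zeta^k)$ stay in $\Omega$. Assertion (i) now follows from (8) and (10).

Consider a proper state in $\Omega$ with a finished free block. The last assertions of Proposition 2.3 give

$$s_1\ge d_S(c_1/\gamma)^2+\delta\qquad\text{or}\qquad s_2\le d_Y(c_2)^2-\delta,$$

according to the block. Here $S$ is the solution set for $\Phi$. All terms are Lipschitz with constant $C$ on $\Omega$. Hence, if $\zeta\in\Omega$ is within $C\delta^{3/2}$ of this state, the same block of $f(\zeta)$ is finished. This proves (ii).

Suppose that $f(\bar\zeta^k)$ has an unfinished free block for every $k\le T-4$. By Lemma 3.1 and (10), $\Theta(\bar\zeta^k)$ decreases by at least $\delta/4$ at each of these steps. The total decrease is at least $(T-3)\delta/4$, which exceeds the oscillation $C$ of $\Theta$ on $\Omega$.

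Thus all free blocks of $f(\bar\zeta^k)$ are finished for some $k\le T-4$. By (10), $\zeta^{k+1}$ is within $C\delta^{3/2}$ of that state. The preceding paragraph shows that all free blocks of $\bar\zeta^{k+2}$ are finished. Assertion (iii) follows from (ii). □

## 4. Bisection Among Trajectories

We measure how far the two blocks are from having weight one by

$$r_1(\zeta)=\max_{z\in X}\{\langle p,z-x\rangle-\Phi(x,z)\},\qquad r_2(\zeta)=\max_{z\in Y}\{\langle q,z-y\rangle-\Gamma(y,z)\}.\tag{11}$$

Both are maxima of concave functions.

**Lemma 4.1.** *If $\|\Delta(\zeta)\|\le\gamma\mu$ and $r_1(\zeta),r_2(\zeta)\le\mu$, then $(x,y)$ is an $\varepsilon$-solution.*

*Proof.* Write $\hat x=\hat x(w)$ and $D=\|\hat x-x\|$. The bound on the defect gives

$$\|\mu p-(\hat x-x)\|\le\mu,\qquad\|q+\mu y-H(\hat x)\|\le\mu.$$

Taking $z=\hat x$ in (11) gives $\langle p,\hat x-x\rangle\le LD+\mu$. Hence $D^2\le\mu(L+1)D+\mu^2$. Therefore $D\le3L\mu$ and $\|p\|\le4L$.

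For every $z\in X$, the bound on $r_1$ and the minimality of $\hat x$ yield

$$\begin{aligned}\Phi(x,z)+\langle y,H(z)-H(x)\rangle&\ge\langle w,N(z)-N(x)\rangle-\mu\\&\ge\langle w,N(\hat x)-N(x)\rangle-\mu L^2/2-\mu\\&\ge-5L^2D-\mu L^2/2-\mu\ge-17L^3\mu.\end{aligned}$$

Next, $\|q-H(x)\|\le5L^2\mu$. So for every $z\in Y$,

$$\langle G(y)-H(x),z-y\rangle\ge\langle q-H(x),z-y\rangle-\mu\ge-11L^3\mu.$$

Since $\varepsilon=17L^3\mu$, both (1) and (2) hold. □

To *test* a state, solve both problems in (11) to within $\mu/2$ in value. If both values found are at most $\mu/2$, the state is *accepted*. Otherwise, choose an index $i$ whose value exceeds $\mu/2$. Write that value as $a-b$, where

$$(a,b)=\big(\langle p,z-x\rangle,\Phi(x,z)\big)\quad\text{or}\quad(a,b)=\big(\langle q,z-y\rangle,\Gamma(y,z)\big)$$

at the point $z$ found. The state receives the *label* $+i$ if $a+b\ge0$, and the label $-i$ otherwise. A state is tested once and keeps its label.

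**Lemma 4.2.** *Let a labeled state in $\Omega$ be within $\delta^{1/6}$ of a proper state in $\Omega$ whose $i$th block has weight $\lambda$. If $\lambda\le1$, the label is not $+i$. If $1\le\lambda\le\infty$, the label is not $-i$.*

*Proof.* Suppose that the label is $\pm i$. Let $\bar a,\bar b$ be the values of $a,b$ at the proper state, with the same $z$. They differ from $a,b$ by at most $C\delta^{1/6}<\mu/8$. Thus $\bar a>\bar b$.

If the label is $+i$, then $a>\mu/4$, so $\bar a>0$. For $\lambda\le1$, the inequality $\bar a\le\lambda\bar b$ forces $\bar b>0$ and $\bar a\le\bar b$, a contradiction.

If the label is $-i$, then $b<-\mu/4$, so $\bar b<0$. This excludes $\lambda=\infty$. For $1\le\lambda<\infty$ we get $\bar a\le\lambda\bar b\le\bar b$, again a contradiction. □

In particular, states within $\delta^{1/6}$ of one proper state never have opposite labels.

We next construct the starting points. When both blocks are held, the step acts on $w$ as the composition of $I-\gamma F$ with a nonexpansive mapping. Indeed, its components are a projection and the complement of a projection. The fixed point of this contraction gives a proper state with zero defect and weights $(0,\infty)$. Iterating the contraction $C\log(1/\delta)$ times produces a state $\xi^T$ within $\delta^3$ of it.

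From $\xi^T$ we run two approximate orbits:

- $\xi^T,\xi^{T-1},\dots,\xi^0$, with the first block held and the second free;
- $\xi^T,\xi^{T+1},\dots,\xi^{2T}$, with the first block free and the second held.

By Lemma 3.2, these states have defects at most $C\sqrt\delta$, and consecutive states are within $C\sqrt\delta$ of each other. Each is within $\delta^3$ of a proper state. The first block of that proper state has weight $0$ for $j\le T$, and the second has weight $\infty$ for $j\ge T$. Its weights are $(0,0)$ for $j=0$ and $(\infty,\infty)$ for $j=2T$.

From now on, $f$ is the step with both blocks free. A *chain* is a list

$$\xi^0,\dots,\xi^j,\ \zeta^0,\dots,\zeta^T,\tag{12}$$

in which $\zeta^0,\dots,\zeta^T$ is an approximate orbit of $f$, and $\zeta^0$ equals $\xi^j$ or lies on the segment $[\xi^j,\xi^{j+1}]$. The *index* of a labeled chain is the parity of the number of consecutive pairs whose labels are $+1$ and $+2$, in either order.

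**Algorithm 1.** Test every state $\xi^j$ and every state placed in a chain, and stop at the first accepted state. Whenever a chain is *completed* from a given state, compute its remaining steps with error at most $\delta^7$.

*Step 1.* Compute $\xi^0,\dots,\xi^{2T}$. Let $\mathcal C_j$ be the chain completed from $\zeta^0=\xi^j$.

*Step 2.* Starting from $\mathcal C_0$ and $\mathcal C_{2T}$, bisect over $j$ to find $\mathcal C_j$ and $\mathcal C_{j+1}$ with different indices. Delete the repeated entry $\xi^{j+1}$ from the second chain. Both chains now have the form (12) with the same $j$.

*Step 3.* For $k=0,1,\dots,T$, do the following. The two chains agree before the entry $\zeta^k$.

- While their entries $\zeta^k$ are more than $\delta^7$ apart, take the midpoint of these entries, append it to the common initial part, and complete the chain. Substitute it for the current chain that has the same index.
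- Then replace the entry $\zeta^k$ of the second chain by that of the first.

By an *auxiliary problem* we mean a ball problem or one of the convex programs (5), (11). Solving it with accuracy $\omega$ means finding a point of $X$ or $Y$ within $\omega$ of the solution, or, for (11), within $\omega$ of the optimal value.

**Theorem 4.1.** *Let* **(A1)**–**(A4)** *hold and let $\varepsilon\in(0,1]$. For a suitable $\delta$, with $1/\delta$ bounded by a fixed polynomial in $L$ and $1/\varepsilon$, Algorithm 1 stops at an $\varepsilon$-solution of (1), (2). It solves $O(\delta^{-4}\log(1/\delta))$ auxiliary problems, each with accuracy $\delta^{15}$. These bounds do not depend on $n$ or $m$.*

*Proof.* We first describe an arbitrary chain. Its entry $\zeta^0$ is within $C\sqrt\delta$ of a proper state with defect at most $C\sqrt\delta$. By (8) and (9), the proper state $f(\zeta^0)$ is within $C\delta^{1/4}$ of $\zeta^0$ and has defect at most $C\delta^{1/4}\le\delta^{1/5}$. Lemma 3.2 therefore applies to $\zeta^1,\zeta^2,\dots$.

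It follows that all entries have defect at most $C\delta^{1/5}\le\gamma\mu$, and consecutive entries are within $C\delta^{1/5}$ of each other. Every entry is within $C\sqrt\delta$ of a proper state in $\Omega$. For the last two entries, this proper state has weights $(\infty,0)$. In particular, an accepted entry gives an $\varepsilon$-solution by Lemma 4.1.

Suppose that no state is accepted. By Lemma 4.2, consecutive labels in a chain are never opposite, and its last two labels belong to $\{+1,-2\}$.

*The index of $\mathcal C_0$ is even.* By Lemma 3.2(ii), every entry of this chain is close to a proper state whose second block has weight $0$. So the label $+2$ does not occur.

*The index of $\mathcal C_{2T}$ is odd.* Lemmas 3.2 and 4.2 exclude the label $+1$ up to $\xi^T$, the label $-2$ from $\xi^T$ to $\xi^{2T}$, and the label $-1$ from $\xi^{2T}$ onward. Thus no pair before $\xi^T$ is counted. From $\xi^T$ onward, the labels start in the class $\{-1,+2\}$ and end in the class $\{+1,-2\}$. They change class an odd number of times. Opposite labels are never adjacent, and $-1$ and $-2$ are not adjacent in this part of the chain. Hence the changes of class are exactly the counted pairs.

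Step 2 is therefore well defined. Deleting a repeated entry does not change an index.

*Every list formed in Step 3 is a chain.* For $k=0$, the midpoint stays on $[\xi^j,\xi^{j+1}]$. For $k\ge1$, both entries $\zeta^k$ are within $\delta^3$ of the same point $f(\zeta^{k-1})$, and so is their midpoint. Before the final replacement at stage $k$, the step leaving $\zeta^k$ has error at most $\delta^7$. By (9), its error after the replacement is at most $\delta^7+C\delta^{7/2}\le\delta^3$. Later steps are unchanged.

*The final replacement preserves the index.* Let $k<T$. The old entry, the new entry and their two neighbors are within $\delta^{1/6}$ of one proper state. By Lemma 4.2, they carry at most two different labels. If these labels are $+1$ and $+2$, the parity of the number of changes between the two neighbors depends only on the labels of the neighbors. Otherwise no pair among these entries is counted. For $k=T$, none of the entries involved has label $+2$, so again nothing changes.

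Consequently, the two chains have different indices throughout Step 3. After stage $T$ they coincide. This contradiction shows that some state is accepted.

Each of the $T+1$ stages completes $O(\log(1/\delta))$ chains, using at most $T$ steps for each. The earlier work is smaller. Every step and every test requires a bounded number of auxiliary problems. By (4), accuracy $\delta^{15}$ in these problems gives an error of at most $C\delta^{15/2}\le\delta^7$ in a step. It also suffices for the initial contraction and for the tests. □

## 5. Application to Systems of Variational Inequalities

In this section,

$$\Phi(x,x')=\langle P(x),x'-x\rangle,$$

where $P:X\to R^n$ is Lipschitz with constant $L$ and bounded in norm by $L$. Then **(A2)** holds with $3L^2$ in place of $L$. We regard $X$, $Y$ and $H$ as known, and count evaluations of $P$ and $G$.

**Theorem 5.1.** *Let* **(A1)** *and* **(A3)** *hold. Suppose that each of $P$ and $G$ satisfies, on its own set $V$, one of the following conditions:*

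*(a) it is pseudomonotone, its norm is at least $1/L$, and $V$ contains a ball of radius $1/L$;*

*(b) it is strongly pseudomonotone with modulus $1/L$;*

*(c) it is monotone.*

*Then, for $\varepsilon\in(0,1]$, a deterministic method finds an $\varepsilon$-solution with a number of evaluations of $P$ and $G$ bounded by a fixed polynomial in $L$ and $1/\varepsilon$. Its remaining work consists of polynomially many vector operations and convex programs.*

*Proof.* We first modify the problem slightly. In case (c), add $\varepsilon I/(4L^2)$ to the mapping. It becomes strongly monotone, and the corresponding inequality changes by at most $\varepsilon/2$.

In case (a), let $z_0$ be the center of the given ball. The gauge $g$ of $V-z_0$ is Lipschitz with constant $L$. Replace $V$ by

$$V'=\{z\mid g(z-z_0)+\nu\|z-z_0\|^2\le1\},\qquad\nu=\frac{\varepsilon}{32L^5}.$$

This subset of $V$ contains $z_0+(1-4L^2\nu)(V-z_0)$. Hence every point of $V$ is within $8L^3\nu$ of $V'$. The left sides of (1), (2) are Lipschitz with constant $2L^2$ in their test points. It is therefore enough to find an $\varepsilon/2$-solution of the modified system.

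Apply Theorem 4.1. Problem (5) needs no evaluations of $P$ or $G$, and each problem in (11) needs one. It remains to solve the ball problems with inverse polynomial accuracy. Below, $C$ again denotes a polynomial bound.

Let $Q$ be one of the two mappings. A ball problem in the first case of the definition is a projection. Otherwise, let $W$ be the intersection of the modified set with the ball, or the whole modified set if $s=+\infty$. Every finite radius used by the method is at most $C$. Let $z^*$ solve the variational inequality for $Q$ on $W$, and set

$$\operatorname{gap}(z)=\max_{z'\in W}\langle Q(z),z-z'\rangle.$$

We claim that

$$\|z-z^*\|^2\le C\operatorname{gap}(z)\quad\forall z\in W.\tag{13}$$

In cases (b) and (c), this follows directly from strong pseudomonotonicity. In case (a), the functions defining $V'$ and the ball are strongly convex with modulus at least $1/C$, and Lipschitz with constant $C$ within distance one of $W$. Thus $W$ contains the ball of radius $\rho=\|z-z^*\|^2/C$ about $(z+z^*)/2$. Since $\langle Q(z),z-z^*\rangle\ge0$, we obtain

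$$\operatorname{gap}(z)\ge\rho\|Q(z)\|\ge\rho/L.$$

This proves (13). In particular, $z^*$ is unique and is the required value of $J$.

Finally, apply the extragradient iteration

$$\tilde z=\pi_W(z-tQ(z)),\qquad z^+=\pi_W(z-tQ(\tilde z)),$$

where $t=1/(2L')$ and $L'\le2L$ is a Lipschitz constant of $Q$ with $L'\ge1$. Its standard estimate,

$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\tfrac34\|z-\tilde z\|^2,$$

requires only $\langle Q(\tilde z),\tilde z-z^*\rangle\ge0$; see [8]. Among the first $k$ iterations, one has $\|z-\tilde z\|\le C/\sqrt k$. The projection inequality gives $\operatorname{gap}(\tilde z)\le C\|z-\tilde z\|$. By (13), polynomially many iterations give the required accuracy. □

To obtain a lower bound, we use two known facts about Lipschitz self-maps $\varphi$ of a square, whose Lipschitz constant is bounded by a suitable absolute constant. Consider the problem of finding a point $\sigma$ with $\|\varphi(\sigma)-\sigma\|\le\varepsilon$.

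- Every deterministic method needs $\Omega(1/\varepsilon)$ evaluations of $\varphi$ in the worst case [12, 17].
- The problem is PPAD-hard when $\varepsilon$ is given in binary and $\varphi$ is the piecewise linear interpolation of grid values specified by a circuit. This is the continuous form of the theorem of Chen and Deng [20].

**Theorem 5.2.** *For an absolute constant $L$, consider the systems of Theorem 5.1 with $n=m=2$, $H(x)=x$, rectangles $X$ and $Y$, and both $P$ and $G$ satisfying (a) and (b). Every deterministic method for finding an $\varepsilon$-solution needs $\Omega(1/\varepsilon)$ evaluations of $P$ and $G$ in the worst case, even if ball problems are solved free of charge. For mappings specified by circuits and $\varepsilon$ given in binary, the problem is PPAD-hard.*

*Proof.* Let $\varphi=(\varphi_1,\varphi_2)$ be a self-map of $[1,2]^2$ as above, and let $\pi$ be the projection onto this square. Set

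$$X=[0,6]\times[\tfrac12,\tfrac52],\qquad Y=[\tfrac12,3]\times[0,6],$$

$$\alpha(x)=\varphi_1\big(\pi(x_1/x_2,\,x_2)\big),\qquad\beta(y)=\varphi_2\big(\pi(y_1,\,3-y_2/y_1)\big),$$

$$P(x)=-\alpha(x)\,(1,\,3-x_2),\qquad G(y)=\beta(y)\,(y_1,\,1).$$

These mappings have absolute bounds and Lipschitz constants, and their norms are at least one. Positive factors do not affect ball problems, so those problems do not depend on $\varphi$.

To check strong pseudomonotonicity of $P$, put $d=x'-x$ and $t=-d_1+(x_2-3)d_2$. If $\langle P(x),d\rangle\ge0$, then $0\le t\le11$ and $|d_1|\le t+3|d_2|$. Hence

$$\langle P(x'),d\rangle=\alpha(x')(t+d_2^2)\ge\|d\|^2/22.$$

The same argument, with $d=y'-y$ and $t=y_1d_1+d_2\le27/2$, gives modulus $1/27$ for $G$.

Let $(x,y)$ be an $\varepsilon$-solution with $\varepsilon\le1/100$. Write $\alpha=\alpha(x)$ and $\beta=\beta(y)$. The components of $(P(x)+y,\,G(y)-x)$ associated with $x_1,x_2,y_1,y_2$ are

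$$E_1=y_1-\alpha,\quad E_2=y_2-\alpha(3-x_2),\quad E_3=\beta y_1-x_1,\quad E_4=\beta-x_2.$$

If a component exceeds $10\varepsilon$, its variable is within $0.1$ of its lower bound. If it is less than $-10\varepsilon$, its variable is within $0.1$ of its upper bound. This rules out the following four cases.

- If $E_1>10\varepsilon$, then $y_1>1$ and $x_1\le0.1$. So $E_3>0.9$, which forces $y_1\le0.6$.
- If $E_1<-10\varepsilon$, then $y_1<2$ and $x_1\ge5.9$. So $E_3<-1.9$, which forces $y_1\ge2.9$.
- If $E_4>10\varepsilon$, then $x_2<2$ and $y_2\le0.1$. So $E_2<-0.9$, which forces $x_2\ge2.4$.
- If $E_4<-10\varepsilon$, then $x_2>1$ and $y_2\ge5.9$. So $E_2>1.9$, which forces $x_2\le0.6$.

Thus $|E_1|,|E_4|\le10\varepsilon$. It follows that $y_1,x_2\in[0.9,2.1]$, and therefore $|E_2|,|E_3|\le10\varepsilon$ as well. We obtain

$$x=(\alpha\beta,\,\beta)+O(\varepsilon),\qquad y=(\alpha,\,\alpha(3-\beta))+O(\varepsilon).\tag{14}$$

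Both arguments of $\varphi$ in the definitions of $\alpha(x)$ and $\beta(y)$ are consequently within $O(\varepsilon)$ of $(\alpha,\beta)$. Hence

$$\|\varphi(\alpha,\beta)-(\alpha,\beta)\|=O(\varepsilon).$$

An evaluation of $P$ or $G$ requires one evaluation of $\varphi$. Both assertions follow from the quoted facts. □

With $\varepsilon=0$, formula (14) is a homeomorphism from the fixed point set of $\varphi$ onto the solution set. Every nonempty closed set $D\subseteq[1,2]^2$ occurs as such a fixed point set: take $\sigma_0\in D$ and

$$\varphi(\sigma)=\sigma+\tfrac12d_D(\sigma)(\sigma_0-\sigma).$$

This proves the assertion about solution sets made in the introduction. Theorem 5.2 also shows that some of these systems fail the Minty condition, since under that condition the method of [9] has polylogarithmic dependence on $1/\varepsilon$.

## 6. Application to Economic and Network Equilibrium Problems

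Consider the Cassel-Wald model with elastic resources from [1, Section 6], in which each activity produces one commodity. Let $A$ be the $m\times n$ matrix of factor requirements. Let $c(x)$ be the commodity prices at output $x$, and let $b(y)$ be the factor supplies at shadow prices $y$. An equilibrium satisfies

$$0\le x\perp A^Ty-c(x)\ge0,\qquad0\le y\perp b(y)-Ax\ge0.\tag{15}$$

This is system (1), (2) on the nonnegative orthants, with $P=-c$, $H(x)=Ax$ and $G=b$.

**Corollary 6.1.** *Let $M\ge1$. Suppose that $A\ge0$ has no zero column and that its nonzero entries lie in $[1/M,M]$. Suppose that $c$ and $b$ are Lipschitz with constant $M$, that all their components lie in $[1/M,M]$, and that $-c$ and $b$ are pseudomonotone. Set*

$$X=[0,2M^2]^n,\qquad Y=[0,2M^2]^m.$$

*Then the solutions of (15) are exactly the solutions of (1), (2) on $X\times Y$ with $\varepsilon=0$. For $\varepsilon\in(0,1]$, an $\varepsilon$-solution on $X\times Y$ can be found with a number of evaluations of $c$ and $b$ polynomial in $n$, $m$, $M$ and $1/\varepsilon$.*

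*Proof.* Take a solution of either problem, and suppose that $y_i>M^2$. Every activity $j$ that uses factor $i$ then has $(A^Ty)_j>M\ge c_j(x)$, so $x_j=0$. Thus $(Ax)_i=0<b_i(y)$, which forces $y_i=0$, a contradiction.

Hence $y_i\le M^2$ for all $i$, and the upper bounds on $y$ are inactive. It follows that $Ax\le b(y)$, and so $x_j\le M^2$ for all $j$. All upper bounds are therefore inactive, and the two solution sets coincide. Theorem 5.1(a) applies with $L$ polynomial in $n$, $m$ and $M$. □

Thus, for positive bounded Lipschitz data, the weak axiom on each side of the market suffices for approximation with polynomially many evaluations. Neither mapping has to be monotone or integrable.

The multicommodity network model of [1, Section 5] has the same form. Take the travel costs $t$ as primal variables and the destination flows $y$ as dual variables. For an arc $a=(i,j)$ and a destination $l$, set

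$$P(t)=-d(t),\qquad H_{l,a}(t)=t_i^l-t_j^l,\qquad G_{l,a}(y)=c_a\Big(\sum_{l'}y^{l'}\Big),$$

where $d$ is the demand mapping and $c$ is the arc cost mapping. If $\bar y$ and $\bar y'$ are the total arc flows, then

$$\langle G(y),y'-y\rangle=\langle c(\bar y),\bar y'-\bar y\rangle.$$

So $G$ is pseudomonotone whenever $c$ is. Suppose that travel costs and flows are restricted to boxes with nonempty interior. If $-d$ and $c$ are Lipschitz, pseudomonotone and bounded away from zero there, Theorem 5.1(a) applies to the restricted model.

The results have three limitations. The polynomial bounds have high degree, so they do not establish practical efficiency. For a pseudomonotone mapping outside cases (a)–(c), we bound the number of auxiliary problems but not the number of evaluations. Finally, the bisection relies on there being only two weights, and we make no claim for systems with three or more separately pseudomonotone parts.

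## References

[1] KONNOV, I.V., *Application of Splitting Methods to a Class of Equilibrium Problems*, J. Nonlinear Convex Anal., Vol.5, pp. 71–83, 2004.

[2] LIONS, P.L., and MERCIER, B., *Splitting Algorithms for the Sum of Two Nonlinear Operators*, SIAM J. Numer. Anal., Vol.16, pp. 964–979, 1979.

[3] GABAY, D., *Applications of the Method of Multipliers to Variational Inequalities*, Augmented Lagrangian Methods, Edited by M. Fortin and R. Glowinski, North-Holland, Amsterdam, pp. 299–331, 1983.

[4] TSENG, P., *Applications of a Splitting Algorithm to Decomposition in Convex Programming and Variational Inequalities*, SIAM J. Control Optim., Vol.29, pp. 119–138, 1991.

[5] WALD, A., *Über einige Gleichungssysteme der mathematischen Ökonomie*, Z. Nationalökonomie, Vol.7, pp. 637–670, 1936.

[6] JOHN, R., *Abraham Wald's Equilibrium Existence Proof Reconsidered*, Economic Theory, Vol.13, pp. 417–428, 1999.

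[7] POLYAK, R.A., *Finding Generalized Walras-Wald Equilibrium*, Methods Funct. Anal. Topology, Vol.14, pp. 242–254, 2008.

[8] DANG, C.D., and LAN, G., *On the Convergence Properties of Non-Euclidean Extragradient Methods for Variational Inequalities with Generalized Monotone Operators*, Comput. Optim. Appl., Vol.60, pp. 277–310, 2015.

[9] ANAGNOSTIDES, I., FARINA, G., SANDHOLM, T., and ZHANG, B.H., *A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition*, arXiv:2504.03432.

[10] ALCANTARA, J.H., DAO, M.N., and TAKEDA, A., *A Splitting Framework for Composite Semimonotone Inclusions*, arXiv:2608.16609.

[11] LE, B.K., MAZGOURI, Z., and THÉRA, M., *Splitting Algorithms Using Pairs Monotonicity to Solve the Sum of Two Non-monotone Operators Problem*, arXiv:2609.27974.

[12] HIRSCH, M.D., PAPADIMITRIOU, C.H., and VAVASIS, S.A., *Exponential Lower Bounds for Finding Brouwer Fixed Points*, J. Complexity, Vol.5, pp. 379–416, 1989.

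[13] BERNASCONI, M., CASTIGLIONI, M., CELLI, A., and HOLLENDER, A., *Min-Max Optimization Requires Exponentially Many Queries*, arXiv:2605.13806.

[14] MAS-COLELL, A., WHINSTON, M.D., and GREEN, J.R., *Microeconomic Theory*, Oxford University Press, New York, 1995.

[15] CARMON, Y., JAMBULAPATI, A., JIANG, Q., JIN, Y., LEE, Y.T., SIDFORD, A., and TIAN, K., *Acceleration with a Ball Optimization Oracle*, Advances in Neural Information Processing Systems, Vol.33, 2020.

[16] NEGISHI, T., *Welfare Economics and Existence of an Equilibrium for a Competitive Economy*, Metroeconomica, Vol.12, pp. 92–97, 1960.

[17] CHEN, X., and DENG, X., *Matching Algorithmic Bounds for Finding a Brouwer Fixed Point*, J. ACM, Vol.55, No.3, 2008.

[18] NUSSE, H.E., and YORKE, J.A., *A Procedure for Finding Numerical Trajectories on Chaotic Saddles*, Physica D, Vol.36, pp. 137–156, 1989.

[19] BIANCHI, M., and SCHAIBLE, S., *Generalized Monotone Bifunctions and Equilibrium Problems*, J. Optim. Theory Appl., Vol.90, pp. 31–43, 1996.

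[20] CHEN, X., and DENG, X., *On the Complexity of 2D Discrete Fixed Point Problem*, Theoret. Comput. Sci., Vol.410, pp. 4448–4456, 2009.
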